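# A SIMPLER PROOF OF POPOV'S THEOREM ON THE APPROXIMATIVE ROOTS OF MONOTONE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Popov showed that optimal corrections of an unsolvable generalized equation in finite dimensions arise as limits of roots of auxiliary mappings. We prove his convergence theorem by an openness argument, for a monotone parameterization and an upper semi-continuous, compact-valued criterion. Under his further assumptions (maximality, a relative interior condition, a monotone convex-valued criterion and coercivity) we prove that the roots exist and are bounded. The proofs quote only elementary convex analysis, and no theorem about monotone mappings or fixed points.

**Keywords:** Monotone mappings, approximative roots, variational inequality, optimal correction, improper problems.

## 1. INTRODUCTION

Convex programs, saddle-point problems and equilibrium models can be written as inclusions with monotone mappings. If the data are contradictory, the inclusion has no solution, and one looks for the best way to correct it. This approach was developed for mathematical programming in [1] and extended to monotone mappings by Popov [2, 3].

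Let $E$ and $E_\lambda$ be Euclidean spaces of finite positive dimension. A point-to-set mapping $A$ is *monotone* if $\langle v-u,\lambda-\mu\rangle\ge0$ whenever $v\in A\lambda$, $u\in A\mu$. It is *maximal monotone* if, moreover, every pair $(\lambda,v)$ that satisfies this inequality against the whole graph of $A$ belongs to that graph. We write $\operatorname{dom}A$ for the set of points with non-empty images, and $\operatorname{ri}$ for the interior relative to the affine hull. The normal cone to a set $K$ is
$$N_K\lambda=\{l:\langle l,\lambda-\mu\rangle\ge0\text{ for all }\mu\in K\}$$
for $\lambda\in K$, and is empty for $\lambda\notin K$.

Suppose that an equation
$$Tz\ni0,\qquad z\in E,\tag{1}$$
is included in a family
$$T(\lambda)z\ni0,\qquad\lambda\in E_\lambda.\tag{2}$$
Let $W$ be the set of those $\lambda$ for which (2) is solvable. Given a set $R$ of admissible parameters and a criterion $S:E_\lambda\to2^{E_\lambda}$, put $W_R=\operatorname{cl}(R\cap W)$. An optimal correction is a point $\lambda_0\in W_R$ such that, for some $s_0\in S\lambda_0$,
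$$\langle s_0,\lambda_0-\mu\rangle\le0\quad\text{for all }\mu\in W_R.\tag{3}$$

The main result of [3] is its Theorem 3: cluster points of the roots of certain auxiliary mappings solve (3). Theorems 4 and 5 of [3] supply those roots and bound them. We prove all three. One phrase of Theorem 5 is false if read literally, and we correct it.

*Convergence* (Theorem 1 below). The argument in [3] is already short, so the gain here is modest. We keep Popov's basic inequality. His four auxiliary sequences, and the extraction of a limit from them, are replaced by the observation that violating this inequality is an open condition.

*Existence* (Theorems 2 and 3 below). The larger saving is here. The treatment in [3] rests on Minty's theorem on almost convex domains [4], the theorem on maximality of sums [5], and a root existence theorem from [6]. We replace all three by one lemma, proved in full.

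The technique of the lemma is not new. Convex representations of monotone mappings were developed by Fitzpatrick [7] and Penot [8], among others. Simons and Zălinescu [9] and Borwein [10] combined them with duality to obtain the shortest proofs of the classical theorems that we know. The closest results are [10, Theorem 4.5], on roots of a sum of two maximal monotone mappings (see also [11, Remark 5]), and Voisei's argument [12], which truncates by a bounded convex set. Our lemma is a finite-dimensional variant of these, and its last step is Minty's classical device [13]. It is arranged so that the same statement gives first the almost convexity of $W$ and then the roots. Conjugate functions, resolvents and the maximality of the auxiliary mappings are never needed.

## 2. MAIN RESULTS

As in [3], we assume throughout that there is a monotone mapping $F:E\times E_\lambda\to2^{E\times E_\lambda}$ with
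$$T(\lambda)z=\{y:(y,u)\in F(z,\lambda)\text{ for some }u\},$$
and we put
$$f\lambda=\{u:(0,u)\in F(z,\lambda)\text{ for some }z\}.\tag{4}$$
Then $W=\operatorname{dom}f$ by definition. The mapping $f$ is monotone, because its monotonicity inequality is that of $F$ for values with first component $0$. The auxiliary mappings are
$$f^\alpha=\alpha f+S+N_R,\qquad\alpha>0.\tag{5}$$
Let $V^\alpha$ be the set of roots of $f^\alpha$. Clearly $V^\alpha\subset R\cap W$.

We use the following conditions.

(a) The mapping $f$ is maximal monotone.

(b) The set $R$ is convex and closed, and $\operatorname{ri}R\cap\operatorname{ri}W\ne\varnothing$.

(c) On $W_R$ the mapping $S$ is monotone and upper semi-continuous, with non-empty convex compact values.

Upper semi-continuity means that an open set containing $S\lambda$ also contains $S\mu$ for all $\mu\in W_R$ close enough to $\lambda$. Condition (a) of [3] also asks that $F$ be maximal, which we do not need.

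Let $\lambda\in V^\alpha$, say $\alpha v+s+l=0$ with $v\in f\lambda$, $s\in S\lambda$, $l\in N_R\lambda$. Then
$$\langle s+\alpha u,\lambda-\mu\rangle\le0\quad\text{for all }\mu\in R\cap W,\ u\in f\mu,\tag{6}$$
since the left side equals $-\alpha\langle v-u,\lambda-\mu\rangle-\langle l,\lambda-\mu\rangle$. This is inequality (7) of [3].

**Theorem 1.** Let $F$ be monotone, and let $S$ be upper semi-continuous and compact-valued on $W_R$. If $\lambda_n\in V^{\alpha_n}$ and $\alpha_n\to+0$, then every cluster point of $\{\lambda_n\}$ solves (3).

**Proof.** Let $U\subset\mathbb R\times E_\lambda\times E_\lambda$ be the set of triples $(\alpha,\lambda,s)$ for which (6) fails. It is a union of open sets, one for each pair $(\mu,u)$, so it is open.

Suppose that $\lambda_0\in W_R$ does not solve (3). Since $R\cap W$ is dense in $W_R$, this says that $U$ contains the compact set $\{0\}\times\{\lambda_0\}\times S\lambda_0$. Hence $U$ contains an $\varepsilon$-neighbourhood of that set. By upper semi-continuity, $(\alpha,\lambda,s)\in U$ for all small $\alpha$, all $\lambda\in W_R$ near $\lambda_0$ and all $s\in S\lambda$. By (6), no such $\lambda$ lies in $V^\alpha$, so $\lambda_0$ is not a cluster point. As all cluster points lie in the closed set $W_R$, the theorem follows. ∎

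Theorem 1 contains Theorem 3 of [3]. That theorem also assumes (b) and the rest of (c), although its proof does not depend on them either.

We turn to the existence of roots. The only results quoted are the following facts about finite-dimensional convex sets and functions [14].

(F1) A non-empty convex set $C$ has non-empty relative interior, with $\operatorname{ri}\operatorname{cl}C=\operatorname{ri}C$ and $\operatorname{cl}\operatorname{ri}C=\operatorname{cl}C$. If $h\in\operatorname{ri}C$ and $\lambda\in C$, then $[h,\lambda)\subset\operatorname{ri}C$. For convex sets, $\operatorname{ri}(C_1-C_2)=\operatorname{ri}C_1-\operatorname{ri}C_2$ (§6).

(F2) Suppose that finitely many convex sets have a common relative interior point. Then the relative interior of their intersection is the intersection of their relative interiors, and its normal cone is the sum of their normal cones (Theorem 6.5, Corollary 23.8.1).

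(F3) A convex function that is finite at a relative interior point of its effective domain has a subgradient there (Theorems 7.2 and 23.4).

(F4) On a product of two non-empty convex compact sets, a function affine in each argument satisfies $\max\min=\min\max$ (Corollary 37.6.2).

**Lemma.** Let $A:E_\lambda\to2^{E_\lambda}$ be maximal monotone, and let $K$ be a convex compact set with $\operatorname{ri}K\cap\operatorname{ri}\operatorname{conv}\operatorname{dom}A\ne\varnothing$. Let $S$ have on $K$ the properties listed in (c). Then $A+S+N_K$ has a root.

**Proof.** Put $\sigma(l)=\max_{\nu\in K}\langle l,\nu\rangle$. Let $Q$ be the convex hull of the points
$$\bigl(\mu-\nu,\ \ u+s+l,\ \ \langle u,\mu\rangle+\langle s,\nu\rangle+\sigma(l)\bigr),\tag{7}$$
where $u\in A\mu$, $\nu\in K$, $s\in S\nu$ and $l\in E_\lambda$. The function $p(a,b)=\inf\{c:(a,b,c)\in Q\}$ is convex. Its effective domain is $(\operatorname{conv}\operatorname{dom}A-K)\times E_\lambda$, which has the origin in its relative interior by (F1).

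We claim that $p(0,0)\ge0$. Let $(0,0,c)$ be a convex combination of points (7) with weights $\theta_i$, and denote weighted means by bars. Then $\bar\mu=\bar\nu\in K$ and $\bar u+\bar s+\bar l=0$. Monotonicity gives
$$\sum_i\theta_i\langle u_i,\mu_i\rangle-\langle\bar u,\bar\mu\rangle=\tfrac12\sum_{i,j}\theta_i\theta_j\langle u_i-u_j,\mu_i-\mu_j\rangle\ge0,$$
and likewise for the pairs $(\nu_i,s_i)$. Also $\sigma(l_i)\ge\langle l_i,\bar\nu\rangle$. Hence $c\ge\langle\bar u+\bar s+\bar l,\bar\nu\rangle=0$, as claimed.

By (F3), $p$ has a subgradient $(v,\lambda)$ at the origin. Thus $c\ge\langle v,a\rangle+\langle\lambda,b\rangle$ for all $(a,b,c)\in Q$. At the points (7) this reads
$$\langle u-v,\mu-\lambda\rangle+\langle s+v,\nu-\lambda\rangle+\sigma(l)-\langle l,\lambda\rangle\ge0.\tag{8}$$
We make three substitutions in (8).

1. Let $\pi$ be the point of $K$ nearest to $\lambda$, and take $l=\tau(\lambda-\pi)$ with $\tau>0$. Then $\sigma(l)-\langle l,\lambda\rangle=-\tau\|\lambda-\pi\|^2$. Letting $\tau\to\infty$ shows that $\lambda\in K$.
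2. Take $l=0$ and $\nu=\lambda$. Then $\langle u-v,\mu-\lambda\rangle\ge0$ on the graph of $A$, so $v\in A\lambda$ by maximality.
3. Take $l=0$ and $(\mu,u)=(\lambda,v)$. Then $\langle s+v,\nu-\lambda\rangle\ge0$ for all $\nu\in K$, $s\in S\nu$.

Now fix $\nu\in K$. If $\langle s+v,\nu-\lambda\rangle$ were negative for all $s\in S\lambda$, upper semi-continuity would make it negative for all $s\in S(\lambda+\tau(\nu-\lambda))$ with small $\tau>0$. This contradicts step 3 at the point $\lambda+\tau(\nu-\lambda)$. Therefore
$$\min_{\nu\in K}\max_{s\in S\lambda}\langle s+v,\nu-\lambda\rangle\ge0.$$
By (F4), a single $s\in S\lambda$ serves for all $\nu\in K$. This means that $-v-s\in N_K\lambda$. ∎

For $h\in R\cap W$ and $t\in fh$ put
$$P^\alpha=\{\lambda\in W_R:\langle s+\alpha t,\lambda-h\rangle\le0\text{ for some }s\in S\lambda\}.$$
By (6), $V^\alpha\subset P^\alpha$.

**Theorem 2.** Let (a)–(c) hold. Then $W_R$ is convex and $\varnothing\ne\operatorname{ri}W_R\subset R\cap W$. If $\alpha>0$ and $P^\alpha$ is bounded for some choice of $h$ and $t$, then $V^\alpha\ne\varnothing$.

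**Proof.** Put $C=\operatorname{cl}\operatorname{conv}W$. For $\mu\in\operatorname{ri}C$, the Lemma applied to $f$, the set $\{\mu\}$ and the zero criterion gives $\mu\in W$. Since $\operatorname{ri}W\subset\operatorname{ri}C$, condition (b) and (F2) give
$$\varnothing\ne\operatorname{ri}(R\cap C)=\operatorname{ri}R\cap\operatorname{ri}C\subset R\cap W\subset R\cap C.$$
Taking closures yields $W_R=R\cap C$, which proves the first assertion.

Choose a closed ball $B$ whose interior contains $P^\alpha$, $h$ and a point of $\operatorname{ri}W_R$. By (F2), the Lemma applies to $A=\alpha f$ and $K=R\cap C\cap B$. We obtain
$$\alpha v+s+l=0,\qquad v\in f\lambda,\quad s\in S\lambda,\quad l\in N_K\lambda.$$
Since $h\in K$, the computation following (6) shows that $\lambda\in P^\alpha$. So $\lambda$ is interior to $B$, and (F2) gives $l=l'+m$ with $l'\in N_R\lambda$, $m\in N_C\lambda$.

For all $u\in f\mu$ we have $\langle v+m/\alpha-u,\lambda-\mu\rangle\ge0$. Hence $v+m/\alpha\in f\lambda$ by maximality, and $0=\alpha(v+m/\alpha)+s+l'\in f^\alpha\lambda$. ∎

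It remains to bound $P^\alpha$ under each of Popov's two coercivity conditions. A set *surrounds* $h$ if it meets every open ray issuing from $h$.

(d1) There is $\gamma>0$ such that $\langle s-s',\lambda-\lambda'\rangle\ge\gamma\|\lambda-\lambda'\|^2$ for all $\lambda,\lambda'\in W_R$, $s\in S\lambda$, $s'\in S\lambda'$.

(d2) There are $h\in\operatorname{ri}W_R$, a compact set $D$ of diameter $d$ surrounding $h$, and $\delta>0$, such that every $\eta\in D\cap R\cap W$ has some $s'\in S\eta$ with $\langle s',\eta-h\rangle\ge\delta$.

**Theorem 3.** Let (a)–(c) hold.

(i) Under (d1), each $f^\alpha$ is strongly monotone and has exactly one root $\lambda_\alpha$. For every $\alpha_0>0$, the roots with $0<\alpha<\alpha_0$ form a bounded set.

(ii) Under (d2), let $t\in fh$. Then $\varnothing\ne V^\alpha\subset\operatorname{conv}D$ for all $\alpha>0$ with $\alpha d\|t\|<\delta$. In particular, this holds for every $\alpha>0$ if $0\in fh$.

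**Proof.** (i) Fix $h\in R\cap W$, $t\in fh$ and $s'\in Sh$. For $\lambda\in P^\alpha$ and the corresponding $s$,
$$\gamma\|\lambda-h\|^2\le\langle s-s',\lambda-h\rangle\le-\langle s'+\alpha t,\lambda-h\rangle.$$
So $\|\lambda-h\|\le(\|s'\|+\alpha\|t\|)/\gamma$, and Theorem 2 gives a root obeying this bound. Adding the monotone mappings $\alpha f$ and $N_R$ to $S$ preserves strong monotonicity, so the root is unique.

(ii) Two opposite rays from $h$ meet $D$. Hence $h\in\operatorname{conv}D$, and $\|\eta-h\|\le d$ for all $\eta\in D$. Let $\lambda\in P^\alpha$, $\lambda\ne h$, with corresponding $s$. Choose $\tau>0$ such that $\eta=h+\tau(\lambda-h)\in D$.

Suppose that $\tau<1$. Then $\eta\in\operatorname{ri}W_R\subset R\cap W$ by (F1) and Theorem 2, so (d2) provides $s'\in S\eta$. Both $\lambda-\eta$ and $\lambda-h$ are positive multiples of $\eta-h$. Monotonicity of $S$ and the definition of $P^\alpha$ therefore give
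$$\delta\le\langle s',\eta-h\rangle\le\langle s,\eta-h\rangle\le-\alpha\langle t,\eta-h\rangle\le\alpha d\|t\|<\delta,$$
a contradiction. Thus $\tau\ge1$ and $\lambda\in[h,\eta]$. So $P^\alpha\subset\operatorname{conv}D$, and Theorem 2 applies. ∎

Parts (i) and (ii) are Theorems 4 and 5 of [3]. The latter says that the roots lie in $D$. Example 3 shows that this must be understood as lying in the region enclosed by $D$.

**Corollary 1.** Let (a)–(c) hold, together with (d1) or (d2). Then (3) is solvable, and the distance from its solution set to the points of $V^\alpha$ tends to zero uniformly as $\alpha\to+0$. If (d1) holds and $\lambda_0\in W$ solves (3), then $\|\lambda_\alpha-\lambda_0\|\le\alpha\gamma^{-1}\|u\|$ for every $u\in f\lambda_0$.

**Proof.** By Theorem 3, the sets $V^\alpha$ with small $\alpha$ are non-empty and lie in one compact set. The first assertion now follows from Theorem 1. For the second, (d1), (3) and (6) with $\mu=\lambda_0$ give
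$$\gamma\|\lambda_\alpha-\lambda_0\|^2\le\langle s,\lambda_\alpha-\lambda_0\rangle+\langle s_0,\lambda_0-\lambda_\alpha\rangle\le\alpha\|u\|\,\|\lambda_\alpha-\lambda_0\|.\qquad∎$$

## 3. THE CASE OF LINEAR PARAMETERIZATION

Let $E_\lambda=E$, let $T$ be monotone, and let $T(\lambda)z=Tz-\lambda$. Following [3], take $F(z,\lambda)=(Tz-\lambda)\times\{z\}$. This mapping is monotone, because for $y\in Tz$ and $y'\in Tz'$
$$\langle(y-\lambda)-(y'-\lambda'),z-z'\rangle+\langle z-z',\lambda-\lambda'\rangle=\langle y-y',z-z'\rangle\ge0.$$
Formula (4) gives $f=T^{-1}$. So $W$ is the range of $T$, and (a) holds exactly when $T$ is maximal monotone.

**Corollary 2.** For monotone $T$ and $S$ upper semi-continuous and compact-valued on $W_R$, the conclusion of Theorem 1 holds for the mappings $\alpha T^{-1}+S+N_R$. If $T$ is maximal monotone and (b), (c) hold, then Theorems 2 and 3 and Corollary 1 apply to these mappings as well.

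This covers Theorems 7–9 of [3], which are stated there without proof. In Theorem 9, $D$ must again be replaced by $\operatorname{conv}D$ in the conclusion.

## 4. EXAMPLES

All three examples use the parameterization of Section 3.

**Example 1.** The optimal correction need not belong to $W$. Take $E=R=\mathbb R$, $Tz=e^z$ and $S\lambda=\lambda$. Then $W=(0,\infty)$, and $\lambda_\alpha$ is determined by $\lambda+\alpha\ln\lambda=0$. By Corollary 1, $\lambda_\alpha$ tends to $0$, the only solution of (3), although $e^z=0$ has no root.

**Example 2.** The relative interior condition is not needed in Theorem 1, but it cannot be dropped from Theorem 3. In $\mathbb R^2$ let $T^{-1}=N_\Delta$, where $\Delta$ is the closed unit disc centred at $(0,1)$. Take $R=\mathbb R\times\{0\}$ and $S\lambda=\lambda+(1,0)$. Conditions (a), (c) and (d1) hold, and $R\cap W=\{0\}$. However, $f^\alpha0=\{1\}\times\mathbb R$, so there is no root for any $\alpha>0$.

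**Example 3.** In Theorem 3(ii), $\operatorname{conv}D$ cannot be replaced by $D$. Take $E=R=\mathbb R$, $T^{-1}\equiv0$ and $S\lambda=\lambda$. Condition (d2) holds with $h=0$, $D=\{-1,1\}$ and $\delta=1$. The only root of $f^\alpha$ is $0$, which is not in $D$.
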